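\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\tO}{\tilde O}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{The scaling law of weighted $\ell_1$ minimization when the weights depend on the measurement matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The weights in weighted $\ell_1$ minimization are normally chosen from prior information alone, although the decoder also knows the measurement matrix. We ask how many Gaussian measurements exact sign recovery needs if the weights may be any function of this matrix. For a broad class of independent priors, the answer is an entropy that counts each entry with the variance of its sign. Fixed weights count it with the second moment. Explicit weights attain this law with the sharp constant whenever it is superlinear in the sparsity $k$, and no rule does better. If a linear term is added to the penalty, the law is sharp without that restriction. For a signed support estimate with $k^{a}$ errors, $0<a<1$, the requirement falls from $2ak\log k$ to order $k$.
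\end{abstract}

\section{Introduction}
A sparse vector $x^*\in\mathbb R^n$ is observed through
\begin{equation}
y=Ax^*+Z,
\end{equation}
where $A=[A_1,\dots,A_n]\in\mathbb R^{m\times n}$ has i.i.d.\ $\mathcal N(0,1)$ entries, $Z\sim\mathcal N(0,\sigma^2I)$ with $\sigma>0$, and $x^*,A,Z$ are independent. Given $h>0$ and positive weights $W=\diag(w)$, the decoder solves
\begin{equation}\label{wl1}
\min_x\ \frac1{2m}\|Ax-y\|_2^2+h\|Wx\|_1 .
\end{equation}
We also consider a larger model, which can penalize the two signs of an entry differently:
\begin{equation}\label{lin}
\min_x\ \frac1{2m}\|Ax-y\|_2^2+h\left(\|Wx\|_1+c^Tx\right),\qquad c\in\mathbb R^n.
\end{equation}
A model \emph{succeeds} if it has a unique minimizer $\hat x$ and $\sign(\hat x)=\sign(x^*)$.

Zhang, Mitra, Huang and Michelusi \cite{ZMHM} gave a sufficient condition for the success of (\ref{wl1}) on a $k$-sparse signal, of the form $m>2\eta k\log(n-k)$. Here $\eta$ is the mean of $w_i^2$ on the support divided by the smallest $w_j^2$ off the support. They proposed to save measurements by optimizing the weights. Their analysis fixes the weights before $A$ is drawn, but the decoder knows $A$ and could use it in the optimization. Since the columns of $A$ are i.i.d.\ and nearly orthogonal, one might expect this to gain nothing. We show that it can save an unbounded factor, and we find the limit of the saving.

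\section{Main Results}

Let $u=\sign(x^*)$ have support $S$. We assume that the $u_i$ are independent, with known probabilities $p_i^\pm=\PP(u_i=\pm1)$. Put
\[
p_i=\E u_i^2,\quad q_i=1-p_i,\quad \mu_i=\E u_i,\quad v_i=p_i-\mu_i^2,\quad k=\sum_ip_i,\quad V=\sum_iv_i .
\]
Limits are taken as $n\to\infty$, and ``w.h.p.'' means with probability tending to one. Throughout, $\epsilon\in(0,1)$ is fixed, and for some constant $C_0$
\begin{equation}\label{ass}
p_i\ge n^{-C_0},\qquad 0<v_i\le C_0q_i,\qquad \log V/\log\log n\to\infty .
\end{equation}
The bound $v_i\le C_0q_i$ holds for an entry if $p_i$ is bounded away from one, and also if only one nonzero sign is possible. For a positive vector $a$ define
\begin{equation}\label{kraft}
\ell_i(a)=\log\frac{q_i\|a\|_1}{a_i},\qquad H(a)=\sum_ia_i\ell_i(a),\qquad\text{so that}\quad\sum_iq_i\exp(-\ell_i(a))=1 .
\end{equation}

We begin with the optimality conditions, in a form adapted from \cite{Wain,ZMHM}. Let $P_S^\perp$ be the projection onto the orthogonal complement of the columns of $A_S$. For a sign pattern $u$ with $|S|\le m$, let
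\begin{equation}\label{res}
r(u)=A_S(A_S^TA_S)^{-1}(Wu+c)_S+P_S^\perp\frac Z{mh},\qquad \Gamma_j=A_j^Tr(u^{-j})-c_j ,
\end{equation}
where $u^{-j}$ is $u$ with its $j$-th entry set to zero.

\begin{lemma}\label{kkt}
Almost surely the following hold.

(a) If (\ref{lin}) succeeds, then $|S|\le m$ and $|\Gamma_j|\le w_j$ for all $j\notin S$.

(b) Model (\ref{lin}) succeeds if $|S|\le m$, $|\Gamma_j|<w_j$ for all $j\notin S$, and $|x_j^*|>mh(w_j+|\Gamma_j|)/\|P^\perp_{S\setminus j}A_j\|_2^2$ for all $j\in S$.
\end{lemma}
See Appendix A for the proof.

\begin{remark}
The value $\Gamma_j$ depends on the signal only through $u$. If $\mu\ne0$, part of it can therefore be predicted from $A$. Fixed weights must treat this part as noise and guard against its largest value over all columns. Weights computed from $A$ can pay for it column by column.
\end{remark}

In all sufficient conditions below we take any sequence $\phi_n\to\infty$ and assume
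\begin{equation}\label{tune}
h=\frac{\phi_n\sigma\sqrt{m-k}}m,\qquad \min_{i\in S}|x_i^*|\ge C_1\phi_n\sigma\sqrt{\frac{\log n}{m-k}\Big(1+\frac{k\log n}m\Big)},
\end{equation}
where $C_1$ depends only on $C_0$. The necessary conditions hold for arbitrary magnitudes. The next lemma is our benchmark. It is a direct adaptation of the argument in \cite{Wain}.

\begin{lemma}\label{fixed}
Suppose in addition that $k\min_iq_i\to\infty$.

(a) If $m\ge k+(2+\epsilon)H(p)$, then (\ref{wl1}) with $w_i=\sqrt{\ell_i(p)}$ succeeds w.h.p.

(b) If $m\le k+(2-\epsilon)H(p)$, then (\ref{lin}) fails w.h.p.\ for every deterministic choice of $(w,c,h)$.
\end{lemma}
See Appendix A for the proof. Our two theorems show that knowledge of $A$ replaces $H(p)$ by $H(v)$.

\begin{theorem}\label{ach}
(a) If $m\ge k+(2+\epsilon)H(v)$, then (\ref{lin}) succeeds w.h.p.\ with
\[
w_i=\sqrt{\ell_i(v)},\qquad c=\Big(\frac{A^TA}{m-k}-I\Big)W\mu .
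\]
(b) If $m\ge(2+\epsilon)H(v)$ and $m/k\to\infty$, then w.h.p.\ the iteration
\begin{equation}\label{iter}
z\leftarrow\Big(\frac{A^TA}m-I\Big)F(z),\qquad F_i(z)=\mu_i\big(\sqrt{\ell_i(v)}+2|z_i|\big)-p_iz_i,
\end{equation}
converges geometrically to a unique fixed point $z$, and (\ref{wl1}) succeeds with
\[
w_i=\sqrt{\ell_i(v)}+2|z_i| .
\]
\end{theorem}
Appendix B contains the proof.

\begin{theorem}\label{conv}
If $m\le k+(2-\epsilon)H(v)$, then (\ref{lin}) fails w.h.p.\ for every choice of $(w,c,h)$ as a measurable function of $A$ and the prior. In particular, so does (\ref{wl1}).
\end{theorem}
Appendix C contains the proof.

\begin{remark}
For model (\ref{lin}) the optimal threshold is thus $k+2H(v)$, and even the excess over $k$ has the sharp constant. For model (\ref{wl1}) the threshold is $(2+o(1))H(v)$ whenever $H(v)/k\to\infty$. If $H(v)=O(k)$, then (\ref{wl1}) succeeds as soon as $m/k\to\infty$, however slowly. In that case $O(k)$ measurements give any fixed confidence, but we do not determine the constant. Theorem \ref{conv} does not cover weights computed from $y$, or decoders that threshold $\hat x$ afterwards.
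\end{remark}

\begin{remark}
The threshold $2k\log(n-k)$ for equal weights is due to Wainwright \cite{Wain}. Support recovery with weights taken from prior information is studied in \cite{ZMHM,ZMHM2,SED,DBF}. For noiseless reconstruction, a support estimate is used by Modified-CS \cite{VL}, and weights are optimized for a known prior in \cite{KXAH,Flinth,DJRV}. As far as we know, none of these works optimizes over weights that depend on the realized matrix. Kelner et al.\ \cite{KKMR} do compute weights from the design, in order to reduce the prediction error under an ill-conditioned covariance. Here the covariance is the identity, and the gain comes from the sampling fluctuations of $A^TA$.
\end{remark}

\begin{remark}
The converse in \cite{Wain} uses the independence of the columns outside $S$ from $r(u)$. This is lost when $w$ depends on $A$. Our proof starts from a successful sign pattern and changes about $\sqrt{m-k}$ of its entries, so that one chosen constraint is violated by more than almost all others. The chosen index can then be read off from the new pattern, up to a short list. A change of measure, as in converses for list decoding, shows that this contradicts the Kraft-type identity in (\ref{kraft}).
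\end{remark}

\section{Examples}
The values in this section are limits computed from the results above. No simulations are reported.

First let $p_i=k/n$ be bounded away from one, and let $\mu_i=\vartheta k/n$ with $|\vartheta|\le1$. Then $\ell_i(p)=\ell_i(v)=\log(n-k)$. The best threshold over all weights computed from $A$ is asymptotic to
\[
2\,(1-\vartheta^2k/n)\,k\log(n-k).
\]
Hence for $k=o(n)$ no rescaling of the columns computed from $A$ improves the law of \cite{Wain}, even for nonnegative signals.

Next let $T$ be a support estimate of size $k=\lceil\sqrt n\,\rceil$ with known signs, such as the signed support of the previous signal in a sequence. Each entry in $T$ vanishes with probability $k_e/k\le1/2$. Each entry outside $T$ is nonzero with probability $k_e/(n-k)$ and then has a uniform sign. This gives
\[
H(p)\sim(k-k_e)\log k_e+k_e\log n,\qquad H(v)\sim k_e(1-k_e/k)\log k_e+k_e\log n .
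\]
Both $T$ and its complement contain many zeros, so any fixed weights have $\eta\ge1-o(1)$ w.h.p. The numbers of measurements compare as follows.
\begin{center}
\begin{tabular}{lcc}
\hline
 & $k_e=k/10$ & $k_e=k^a$, $0<a<1$\\
\hline
Sufficient condition of \cite{ZMHM} & $2k\log n$ & $2k\log n$\\
Best fixed weights & $1.1\,k\log n$ & $a\,k\log n$\\
Best weights computed from $A$, model (\ref{wl1}) & $0.29\,k\log n$ & order $k$\\
Best $(w,c)$ computed from $A$, model (\ref{lin}) & $0.29\,k\log n$ & $k+(2+a)k^a\log n$\\
\hline
\end{tabular}
\end{center}

\section*{APPENDIX A}
In the appendices $\|\cdot\|$ is the Euclidean or spectral norm. From (\ref{ass}) we have
\begin{equation}\label{basic}
p_iq_i\le v_i\le(1+C_0)p_iq_i,\qquad \log(V/C_0)\le\ell_i(v)\le\log(V/p_i)=O(\log n).
\end{equation}
In particular, $|S|$ has variance of order $V$ and obeys the central limit theorem. We also use the standard fact that, for a fixed vector $a$, the variable $\|A_S(A_S^TA_S)^{-1}a\|^2$ has the law of $\|a\|^2/\chi^2_{m-|S|+1}$.

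\subsection*{A. Proof of Lemma \ref{kkt}}
Almost surely any $m$ or fewer columns are linearly independent. A point $x$ is a minimizer if and only if $r=(y-Ax)/(mh)$ satisfies $A^Tr-c\in\partial\|Wx\|_1$. A minimizer with more than $m$ nonzero entries is not unique, because the objective is locally affine along a kernel direction within its support.

For $|S|\le m$, write $r(u)=Z/(mh)+A_S\beta$. The only vector supported on $S$ with $A_S^Tr=(Wu+c)_S$ is given by $x_S=x_S^*-mh\beta$, and it has $r=r(u)$. This proves (a).

For $j\in S$, the difference $r(u)-r(u^{-j})$ lies in the range of $A_S$ and is orthogonal to $A_{S\setminus j}$. It therefore equals $\beta_jP^\perp_{S\setminus j}A_j$, which gives
\[
\beta_j=(w_ju_j-\Gamma_j)/\|P^\perp_{S\setminus j}A_j\|^2 .
\]
Under the conditions in (b), the vector above has sign pattern $u$ and is a minimizer. All minimizers have the same $r$, so the strict inequalities force them to be supported on $S$. Uniqueness follows. \hfill$\blacksquare$

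\subsection*{B. Proof of Lemma \ref{fixed}}
Part (a) is proved together with Theorem \ref{ach}(a). For (b), write $\ell_i=\ell_i(p)$, $H=H(p)$ and $\tilde w_i=(w_i-|c_i|)_+$. Fix a small $\delta>0$. Let $t$ be the least number for which $B=\{i:\tilde w_i\le t\sqrt{\ell_i}\}$ has $\sum_Bp_i\ell_i\ge\delta H$. Chebyshev's inequality gives $\|(Wu+c)_S\|^2\ge(1-2\delta)t^2H$ w.h.p.

Since $\PP(|S|=m)\to0$, only the case $|S|<m$ matters. There, outside an event of vanishing probability, $\chi^2_{m-|S|+1}\le(2-\epsilon/2)H$ and hence $t<\sqrt{2-\epsilon/4}\,\|r(u)\|$.

For $j\notin S$ we may write $A_j^Tr(u)=\pm N_j\|r(u)\|$, with the sign opposite to that of $c_j$. The $N_j$ are i.i.d.\ standard normal and independent of $(u,\|r(u)\|)$. The events $\{u_j=0,\ N_j>\sqrt{(2-\epsilon/4)\ell_j}\}$, $j\in B$, are independent, and the sum of their probabilities is at least
\[
\sum_{j\in B}q_j\ell_j\exp(-(1-\epsilon/10)\ell_j)\ge\frac{\delta H}k\exp\big(\epsilon\min_j\ell_j/10\big)\to\infty .
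\]
So one of them occurs w.h.p., and then $|\Gamma_j|>w_j$. \hfill$\blacksquare$

\section*{APPENDIX B}
\emph{Proof of Theorem \ref{ach}.}
Let $\ell_i=\ell_i(v)$ and $H=H(v)$, or $\ell_i(p)$ and $H(p)$ in the case of Lemma \ref{fixed}(a). Put $S_j=S\setminus j$. W.h.p., $m-|S|$ and all the $\|P^\perp_{S_j}A_j\|^2$ are $(1+o(1))(m-k)$.

Suppose that $R_j$ is a function of $u$, $Z$ and the columns other than $A_j$, and that w.h.p.
\begin{equation}\label{Rj}
\max_j\|R_j\|^2\le1/(2+\epsilon/2).
\end{equation}
A standard normal variable exceeds $\sqrt{2\ell}$ in modulus with probability at most $\exp(-\ell)/\sqrt\ell$. By (\ref{kraft}) and a union bound, w.h.p.
\begin{equation}\label{union}
|A_j^TR_j|\le\sqrt{\ell_j/(1+\epsilon/4)}\ \text{ for all }j\notin S,\qquad |A_j^TR_j|\le2\sqrt{\log n}\ \text{ for all }j .
\end{equation}

\subsection*{A. Part (a)}
Let $\bar u=\mu$, or $\bar u=0$ for Lemma \ref{fixed}(a), and let $\bar x=W\bar u$. Substituting $c=(A^TA/(m-k)-I)\bar x$ in (\ref{res}) gives
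\[
\Gamma_j=A_j^TR_j+\bar x_j\Big(1-\frac{\|P^\perp_{S_j}A_j\|^2}{m-k}\Big),
\]
where
\[
R_j=A_{S_j}(A_{S_j}^TA_{S_j})^{-1}(Wu-\bar x)_{S_j}+P^\perp_{S_j}\Big(\frac Z{mh}-\sum_{i\notin S\cup\{j\}}\frac{\bar x_iA_i}{m-k}\Big).
\]
The two terms of $R_j$ are orthogonal. Since $m-k\gg\log n$, chi-square tail bounds give, w.h.p.\ for all $j$,
\[
\|R_j\|^2\le(1+o(1))\Big(\frac{\|W(u-\bar u)\|^2}{m-k}+\phi_n^{-2}\Big).
\]
By Chebyshev's inequality $\|W(u-\bar u)\|^2=(1+o(1))H$ w.h.p., so (\ref{Rj}) holds. As $\Gamma_j=A_j^TR_j+o(w_j)$, the bounds (\ref{union}) and (\ref{tune}) verify Lemma \ref{kkt}(b).

\subsection*{B. Part (b)}
We use the leave-one-out method; see, e.g., \cite{EK}. Let $K=A^TA/m-I$ and $\Sigma_0=\diag(p)$. Obtain $\Sigma_j$ from $\Sigma_0$ by raising the diagonal entries in $S\cup\{j\}$ to one, and put $\|x\|_{(j)}=\|\Sigma_j^{-1/2}x\|$.

By \cite{KL}, if $\|\Sigma\|=1$ and $\operatorname{tr}\Sigma\le t\le m$, the sample covariance of $m$ independent $\mathcal N(0,\Sigma)$ vectors is within $C\sqrt{t/m}$ of $\Sigma$ with probability at least $1-\exp(-t)$. Take $t=4k$. Then w.h.p., for all $j$,
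\begin{equation}\label{kappa}
\|\Sigma_j^{1/2}K\Sigma_j^{1/2}\|\le\kappa:=2C\sqrt{k/m}=o(1).
\end{equation}
The same bound follows for $\Sigma_0$. We work on this event. Since $F_i$ is $3p_i$-Lipschitz, the map $x\mapsto F(Kx)$ is a $3\kappa$-contraction in the norm $\|\Sigma_0^{-1/2}x\|$ and in each norm $\|x\|_{(j)}$. Let $\bar x$ be its fixed point. Then $z=K\bar x$ is the fixed point of (\ref{iter}), and $|\bar x_j|\le2w_j$.

\emph{Removing one column.} Let $\bar x^j$ be the fixed point when $F_j$ is replaced by zero. Set $\bar x^j=0$ if $\Sigma_0^{1/2}K\Sigma_0^{1/2}$, with row and column $j$ deleted, has norm above $\kappa$. Thus $\bar x^j$ is always defined and does not depend on $A_j$. Put $z^j=K\bar x^j$ and $w_i^j=\sqrt{\ell_i}+2|z_i^j|$. The contraction property gives $\|\bar x-\bar x^j\|_{(j)}\le|\bar x_j|+3\kappa\|\bar x-\bar x^j\|_{(j)}$. Hence
\begin{equation}\label{loo}
\|\bar x-\bar x^j\|_{(j)}\le4w_j,\qquad|z_j-z_j^j|\le4\kappa w_j,\qquad\|(w-w^j)_S\|\le8\kappa w_j .
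\end{equation}
Also $\|\Sigma_0^{-1/2}\bar x^j\|^2\le4\sum_ip_i\ell_i$. So, given the other columns, $z_j^j=A_j^TA\bar x^j/m$ is centered Gaussian with variance at most $\varsigma^2:=8\sum_ip_i\ell_i/m$.

By (\ref{basic}), $p_i\le2v_i$ if $p_i\le1/2$, and $\ell_i\le\log(2V)\le2H/V$ otherwise. Therefore $\varsigma^2\le8+16(k/m)H/V=o(H/V)$. From (\ref{loo}) we get $|z_j|\le2|z_j^j|+8\kappa\sqrt{\ell_j}$. Markov's inequality and a union bound now give, w.h.p.,
\begin{equation}\label{zsmall}
\sum_iv_iz_i^2=o(H),\qquad\max_jw_j^2=O\big((1+k\log n/m)\log n\big)=o(H).
\end{equation}

\emph{Centering.} Define
\[
\zeta_i=w_i(u_i-\mu_i)-z_i(|u_i|-p_i)=w_iu_i-z_i|u_i|-\bar x_i,\qquad\zeta_i^0=\sqrt{\ell_i}\,(u_i-\mu_i).
\]
Every $\|x\|_{(j)}^2$ is at most $\sum_{S}x_i^2+\sum_{S^c}x_i^2/p_i$. The mean of this expression over $u$ is at most $2H$ for $x=\zeta^0$, and at most $18\sum_iv_iz_i^2$ for $x=\zeta-\zeta^0$. Thus, w.h.p.\ and uniformly in $j$,
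\begin{equation}\label{zeta}
\|\zeta^0\|^2=(1+o(1))H,\qquad\kappa\|\zeta^0\|_{(j)}^2=o(H),\qquad\|\zeta-\zeta^0\|_{(j)}^2=o(H).
\end{equation}
Let $a^j=(I+K_{S_jS_j})^{-1}(Wu)_{S_j}$, extended by zero, and define $\tilde a^j$ in the same way from $w^j$. Let $\zeta^j$ be $\zeta$ evaluated at $u^{-j}$, so that $\|\zeta^j-\zeta\|_{(j)}\le2w_j$. Substituting $z=K\bar x$ verifies the identity
\[
a^j-\bar x=\zeta^j-(I+K_{S_jS_j})^{-1}(K\zeta^j)_{S_j}.
\]
The last term is supported on $S_j$ and has norm at most $2\kappa\|\zeta^j\|_{(j)}$. Moreover, $\|a^j-\tilde a^j\|\le16\kappa w_j$ by (\ref{loo}). With (\ref{loo})--(\ref{zeta}), this gives $\|\tilde a^j-\bar x^j-\zeta^0\|_{(j)}^2=o(H)$. Since $\|Ax\|^2/m\le\|x\|^2+\kappa\|x\|_{(j)}^2$, the vector
\[
R_j=\frac1mA(\tilde a^j-\bar x^j)+P^\perp_{S_j}\frac Z{mh}
\]
has norm at most $\sqrt{(1+o(1))H/m}+o(1)$. It does not depend on $A_j$, so (\ref{union}) applies. Finally,
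\[
\Gamma_j-z_j=A_j^TR_j+\big(K(a^j-\tilde a^j)\big)_j+z_j^j-z_j=A_j^TR_j+O(\kappa w_j).
\]
Since $w_j=\sqrt{\ell_j}+2|z_j|$, we obtain $|\Gamma_j|<w_j$ for $j\notin S$, and $|\Gamma_j|\le w_j+2\sqrt{\log n}$ for $j\in S$. By (\ref{zsmall}) and (\ref{tune}), Lemma \ref{kkt}(b) applies. \hfill$\blacksquare$

\section*{APPENDIX C}
\emph{Proof of Theorem \ref{conv}.}
Write $\ell_i=\ell_i(v)$ and $H=H(v)$. Fix $\tau=\epsilon/100$ and $0<\delta\le\tau^8$. We show that the success probability is at most $C_2\sqrt\delta+o(1)$, where $C_2$ depends only on $C_0$. Letting $\delta\to0$ then proves the theorem. Other constants may depend on $C_0,\tau,\delta$, and $\tO$ hides a fixed power of $\log n$.

Define the \emph{slack} of index $j$ by
\[
s_j(u)=w_j-|A_j^Tr(u)-c_j| .
\]
Let $\Omega$ be the set of $(A,Z,u)$ with $|S|<m$ and $s_j(u)>0$ for all $j\notin S$. Given $(A,u)$ with $|S|<m$, the noise gives each $A_j^Tr(u)$, $j\notin S$, a density. By Lemma \ref{kkt}(a), success with $|S|<m$ therefore implies $\Omega$ almost surely.

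\subsection*{A. Moves between sign patterns}
A \emph{move} $e$ changes one entry $u_i$ from $0$ to $\pm1$ (an addition) or from $\pm1$ to $0$ (a removal). Let $\chi_e\in\{\pm1\}$ be the increment. Put $f_i^\pm=p_i^\pm(1\mp\mu_i)$, so that $f_i^++f_i^-=v_i$. The \emph{rate} $\lambda_e$ of a move between $0$ and $\pm1$ is $f_i^\pm$ divided by the prior probability of the current value of $u_i$. Rates are bounded by (\ref{ass}). They are also reversible: $\PP(u)\lambda_e$ is the same for a move and its reverse. In subscripts we identify a move with its index $i$.

For $j\notin S$ put
\[
\nu_u(j)=\frac{v_j\ell_j}{Hq_j}=O\Big(\frac{\log n}H\Big).
\]
The additions at $j$ have $\sum\lambda_e\ell_e=H\nu_u(j)$. Let $d=m-|S|$, $d_0=m-k+\sqrt V/\delta$ and $T=\{i:p_i>1/2\}$. Call $u$ \emph{typical} if
\begin{gather*}
\delta\sqrt V\le d\le d_0\le3d/\delta^2,\\
\sum_e\lambda_e\le3V,\qquad\Big|\sum_e\lambda_e\ell_e-2H\Big|\le\frac H{\log n},\qquad\frac12\le\nu_u(S^c)\le2,\qquad|S\triangle T|\le3V .
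\end{gather*}
The sums run over the moves available at $u$. The second line holds w.h.p.\ by Chebyshev's inequality. The first line holds if $d\ge\delta\sqrt V$ and $\big||S|-k\big|\le\sqrt V/\delta$. So by the central limit theorem, the probability that $d\ge0$ and $u$ is not typical is at most $C_3\delta+o(1)$, with $C_3$ depending only on $C_0$. We may assume $d_0\ge\delta\sqrt V$, since otherwise no pattern is typical. Set
\[
\rho=\frac{d_0}{(2-\epsilon/2)H}\in(0,1].
\]
For typical $u$, the number $d$ is of order $\rho H$ and exceeds every power of $\log n$.

Let $\psi_i=P_S^\perp A_i/d$ for $i\notin S$, and $\psi_i=P^\perp_{S\setminus i}A_i/\|P^\perp_{S\setminus i}A_i\|^2$ for $i\in S$. The latter vectors are the columns of $A_S(A_S^TA_S)^{-1}$. Define
\[
M_{il}=\begin{cases}A_i^T\psi_l,&i\notin S,\\ d\,\psi_i^T\psi_l,&i,l\in S,\\ -\psi_i^TA_l,&i\in S,\ l\notin S.\end{cases}
\]
This is the principal pivot transform of $A^TA/d$, familiar from linear complementarity. It does not depend on the weights. Given a typical $u$, w.h.p.
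\begin{equation}\label{rip}
\|M_{EE}-I\|=O\big(\sqrt{|E|\log n/d}\big)\quad\text{for all $E$ with }|E|\le3d/\log^2n .
\end{equation}
Indeed, $X=P^\perp_{S\setminus E}A_E$ is a standard Gaussian matrix in dimension $d+|E\cap S|$. Split $Y=X^TX/d$ into blocks indexed by $E\cap S$ (block $1$) and $E\setminus S$ (block $0$). Then
\[
M_{EE}=\begin{pmatrix}Y_{11}^{-1}&-Y_{11}^{-1}Y_{10}\\ Y_{01}Y_{11}^{-1}&Y_{00}-Y_{01}Y_{11}^{-1}Y_{10}\end{pmatrix}.
\]
The singular values of an $N\times s$ standard Gaussian matrix, $s\le N$, are within $\sqrt s+x$ of $\sqrt N$ with probability at least $1-2\exp(-x^2/2)$ \cite{DS}. A union bound over $E$ proves (\ref{rip}).

Let $\Omega_1$ be the part of $\Omega$ where $u$ is typical and (\ref{rip}) holds. The success probability is at most $\PP(\Omega_1)+C_3\delta+o(1)$.

Write $r(u)=Z/(mh)+A_S\beta$. Define the \emph{length} of a move at $i$ by
\[
b_e=w_i-\chi_e(A_i^Tr(u)-c_i)\ \text{ for an addition},\qquad b_e=d\,u_i\beta_i\ \text{ for a removal}.
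\]
If $u'$ results from a set $D$ of at most $d$ moves at distinct indices, then
\begin{equation}\label{pivot}
r(u')-r(u)=\sum_{e\in D}\alpha_e\psi_e,\qquad M_{DD}\alpha=(\chi_eb_e)_{e\in D}.
\end{equation}
To see this, note that the difference lies in the range of $A_{S\cup D}$ and is orthogonal to $A_{S\setminus D}$, so it has the stated form. The equation for an addition says that $A_i^Tr(u')=w_iu_i'+c_i$. The equation for a removal says that $A_i$ has coefficient zero in $r(u')-Z/(mh)$.

It follows that $A_j^Tr$ changes by $M_{jD}\alpha$ for $j\notin S$, and by $\alpha_j$ for $j\in S\cap D$. Also $d\|r(u')-r(u)\|^2=\alpha^TM_{DD}\alpha$.

On $\Omega_1$, let $t>0$ be the least number for which
\[
B=\{j\notin S:s_j(u)\le t\sqrt{\ell_j}\}
\]
has $\nu_u(B)\ge\delta$. Let $\omega_j\in\{\pm1\}$ be the sign of $A_j^Tr(u)-c_j$, taken as $+1$ at zero. The next two parts show that the lengths are on the scale of $t$, whatever the weights are.

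\subsection*{B. Few moves are short}
Call a move \emph{short} if $0\le b_e<(1-\tau)t\sqrt{\ell_e}$. Call a removal at $i$ \emph{wild} if $s_i(u^{-i})<-d^{-1/3}|b_e|$. On $\Omega_1$, a single removal at $i$ gives, by (\ref{rip}) and (\ref{pivot}),
\begin{equation}\label{single}
s_i(u^{-i})\le b_e/M_{ii},\qquad|s_j(u^{-i})-s_j(u)|=\tO(d^{-1/2})|b_e|\quad(j\notin S).
\end{equation}
An addition at $i$ has $b_e\ge s_i(u)>0$. So every move of negative length is a wild removal.

If a removal is wild, (\ref{single}) shows that $i$ is the unique zero of $u^{-i}$ with the smallest slack. Given $(A,Z)$, each pattern has at most one such zero, and the additions there have total rate at most $C_0$. By reversibility,
\[
\E\Big[1_{\Omega_1}\sum_{e\text{ wild}}\lambda_e\Big]\le C_0 .
\]

If a removal is short, then $s_i(u^{-i})/\sqrt{\ell_i}<(1-\tau/2)t$. On the other hand, every $j\notin S$ with $s_j(u)\ge t\sqrt{\ell_j}$ has $s_j(u^{-i})/\sqrt{\ell_j}>(1-\tau/2)t$. So the zeros of $u^{-i}$ whose ratio $s_j/\sqrt{\ell_j}$ is at most that of $i$ have $\nu_{u^{-i}}$-mass at most $2\delta$. In any given pattern, the zeros $i$ with this property have total mass at most $2\delta$. Short additions have $\sum\lambda_e\ell_e\le\delta H$ by the definition of $t$. Using reversibility for the removals, we get
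\[
\E\Big[1_{\Omega_1}\sum_{e\text{ short}}\lambda_e\ell_e\Big]\le3\delta H .
\]
By Markov's inequality, outside a part of $\Omega_1$ of probability at most $\delta+3\sqrt\delta$,
\begin{equation}\label{short}
\sum_{e\text{ wild}}\lambda_e\le C_0/\delta,\qquad\sum_{e\text{ short}}\lambda_e\ell_e\le\sqrt\delta\,H .
\end{equation}

\subsection*{C. Few moves are long}
Let $\rho_1=d_0/(V\log^6n)=o(1)$ and $\Lambda=t\sqrt d\,\log n$. We claim that, outside a part of $\Omega_1$ of probability at most $\delta+o(1)$,
\begin{equation}\label{long}
\rho_1\sum_e\lambda_e\min\{b_e^2/\Lambda^2,1\}=O(1).
\end{equation}

For each $i$ independently, select the pair of values $\{0,\pm1\}$ with probability $\rho_1f_i^\pm(1/q_i+1/p_i^\pm)$, read as zero if $p_i^\pm=0$. With the remaining probability select no pair. If $u_i$ lies in the selected pair, redraw it from the prior conditioned on that pair. Call the result $\tilde u$, and let $D$ be the set of moves made. Each move occurs with probability $\rho_1\lambda_e$.

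Let $\mathcal F$ record $A$, $Z$, the selected pairs, the set of redrawn indices, and the other entries of $u$. Given $\mathcal F$, the patterns $u$ and $\tilde u$ are i.i.d. Put $\pi=\PP((A,Z,\tilde u)\in\Omega\mid A,Z,u)$. Jensen's inequality gives $\E[1_\Omega/\pi]\le\E[1_\Omega/\PP(\Omega\mid\mathcal F)]\le1$. Therefore
\begin{equation}\label{stay}
\PP(\Omega\cap\{\pi<\delta\})\le\delta .
\end{equation}

We next prove three estimates, each valid on $\Omega_1$ outside an event of probability $o(1)$. The first is $|D|\le d/\log^5n$, which follows from Markov's inequality.

The second is $\|G_D\|=o(d^{-1/2})$, where $G_i=\sum_{j\in B}\nu_u(j)\omega_jM_{ji}$. Let $N=d/\log^2n$, and let $\lambda^{(i)}$ be the total rate at $i$. The vectors $g_j=N\nu_u(j)/2$, extended by zero on $S$, and $g_i'=N\lambda^{(i)}/(3V)$ have entries in $[0,1]$ and sums at most $N$. Choose independent random sets $E,E'$ of size at most $N+1$ with these inclusion probabilities. By (\ref{rip}), for all vectors $a,a'$,
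\[
\sum_{j,i}g_jg_i'a_jM_{ji}a_i'=\E\,a_E^TM_{EE'}a'_{E'}\le2\Big(\sum_jg_ja_j^2\Big)^{1/2}\Big(\sum_ig_i'(a_i')^2\Big)^{1/2}.
\]
Taking $a_j=\omega_j1_B(j)$ and $a'=G$ gives $\sum_i\lambda^{(i)}G_i^2\le48V/N^2$. The conditional mean of $\|G_D\|^2$ is thus $O(1/(d\log^2n))$, as required.

The third is that every $\Delta$ in $U=\operatorname{span}\{\psi_e:e\in D\}$ satisfies
\begin{equation}\label{ball}
\sum_{j\in B}\nu_u(j)|A_j^T\Delta|\ge\delta^2\|\Delta\|/4 .
\end{equation}
Condition on $u$, $\tilde u$ and $A_{S\cup D}$. This fixes $U$ and leaves the other columns Gaussian. For a unit vector $\Delta\in U$, the sum $\sum_{j\notin S\cup D}\nu_u(j)(\delta/2-|A_j^T\Delta|)_+$ has mean at most $\delta^2/5$. By symmetrization and the contraction principle for $1$-Lipschitz functions \cite{LT}, its largest deviation from the mean over such $\Delta$ has expectation at most $4(|D|\sum_j\nu_u(j)^2)^{1/2}=o(1)$. Also $\nu_u(D\setminus S)=o(1)$. Since $|x|\ge\delta/2-(\delta/2-|x|)_+$, the bound (\ref{ball}) holds simultaneously for all sets of mass at least $\delta$, and so for $B$.

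Suppose that these estimates hold and that $(A,Z,\tilde u)\in\Omega$. Then $\Delta=r(\tilde u)-r(u)$ satisfies $\omega_jA_j^T\Delta\le s_j(u)\le t\sqrt{\ell_j}$ for $j\in B$. Using $|x|=2x_+-x$ and (\ref{pivot}), we obtain
\[
\delta^2\|\Delta\|/4\le O(t\sqrt{\log n})+\|G_D\|\|\alpha\|=O(t\sqrt{\log n})+o(\|\Delta\|).
\]
Hence $\|b_D\|=O(\sqrt d\,\|\Delta\|)\le\Lambda$ for large $n$. With (\ref{stay}), this shows that $\PP(\|b_D\|\le\Lambda\mid A,Z,u)\ge\delta/2$ on $\Omega_1$, outside an event of probability $\delta+o(1)$. There, independence of the indices gives
\[
\frac\delta6\le\E\big[\exp(-\|b_D\|^2/\Lambda^2)\mid A,Z,u\big]\le\exp\Big(-\frac{\rho_1}2\sum_e\lambda_e\min\{b_e^2/\Lambda^2,1\}\Big),
\]
which proves (\ref{long}).

Let $\Omega_2$ be the part of $\Omega_1$ where (\ref{short}) and (\ref{long}) hold. It remains to prove that $\PP(\Omega_2)\to0$.

\subsection*{D. Tilting the pattern towards one constraint}
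Define a new law $\QQ$, under which $(A,Z)$ keeps its distribution and the following are drawn independently of it. Draw an index $J$ with $\QQ(J=j)=v_j\ell_j/H$, and draw $u$ from the prior conditioned on $u_J=0$. Thus
\begin{equation}\label{joint}
\QQ(u,J=j)=\PP(u)\nu_u(j)\qquad(j\notin S).
\end{equation}
Draw also a uniform sign $\omega$ and a set $\mathcal I$ that contains each index independently with probability $\rho$.

Let $S^0=((S\setminus\mathcal I)\cup(T\cap\mathcal I))\setminus\{J\}$. For $i\in\mathcal I\setminus\{J\}$, let $\psi_i^0$ be the unit vector along $P^\perp_{S^0\setminus i}A_i$, or zero if this vector vanishes. Put
\[
\gamma_i=\omega A_J^T\psi_i^0,\qquad\theta=\sqrt{\frac{2(1-\tau)\ell_J}{\rho H}},\qquad\theta_i=\theta\sqrt{\ell_i}\,\gamma_i\,1\{\tau\le|\gamma_i|\le1/\tau\},
\]
and $\theta_i=0$ for the other indices. Then $\max_i|\theta_i|=o(1)$. Make each move $e$ independently with probability $\lambda_e(\chi_e\theta_e)_+$; at most one move per index has positive probability. From now on, $D$ is the set of these moves and $u'$ is the resulting pattern.

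By the definition of $f_i^\pm$, this step multiplies the law of the $i$-th entry by $1+\theta_i(u_i'-\mu_i)$. The $\theta_i$ depend on $u$ only through entries outside $\mathcal I$, which do not move. So given $(A,Z,J,\omega,\mathcal I)$, the pattern $u'$ has density
\begin{equation}\label{density}
L=\prod_i\big(1+\theta_i(u_i'-\mu_i)\big)
\end{equation}
with respect to the prior conditioned on $u_J=0$.

Let $D^*=\{e\in D:|\omega\sqrt d\,M_{Je}-\gamma_e|>\tau^2\}$. We claim that, given a typical $u$ and any $J,\omega$, w.h.p.
\begin{equation}\label{free}
\sum_iv_i\theta_i^2\le(2+o(1))(1-\tau)\ell_J,\qquad\sum_{e\in D}\sqrt{\ell_e}\,|\gamma_e|\ge(1-\tau)\theta\rho H,\qquad|D^*|\le\sqrt d\,V^{-\epsilon'}
\end{equation}
for a constant $\epsilon'>0$. These statements do not involve the weights.

W.h.p.\ over $\mathcal I$, we have $|S\triangle S^0|\le4\rho V$, $\sum_{i\in\mathcal I}v_i\ell_i\sim\rho H$ and $\sum_{e\in\mathcal I}\lambda_e\ell_e\sim2\rho H$. Both $P^\perp_{S\setminus i}A_i$ and $P^\perp_{S^0\setminus i}A_i$ equal $P^\perp_{(S\cup S^0)\setminus i}A_i$ plus a Gaussian component of dimension at most $4\rho V$. The common component has dimension $(1+o(1))d$. Since $\rho V\gg\log n$, chi-square tail bounds and (\ref{rip}) give, w.h.p.,
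\[
\max_i\|\sqrt d\,\psi_i-\psi_i^0\|^2=O(V/H)=o(1),\qquad\max_{i\ne l}|\langle\psi_i^0,\psi_l^0\rangle|=o(1).
\]
These vectors do not depend on $A_J$. Over $A_J$, the $\gamma_i$ are therefore standard normal with uniformly vanishing correlations, so bounded functions of them have vanishing covariances. Let $\kappa_\tau=\E[\gamma_i^2;\ \tau\le|\gamma_i|\le1/\tau]\in[1-\tau/2,1]$. Chebyshev's inequality gives
\[
\sum_iv_i\theta_i^2\sim\kappa_\tau\theta^2\rho H,\qquad\sum_e\lambda_e(\chi_e\theta_e)_+\sqrt{\ell_e}\,|\gamma_e|\sim\kappa_\tau\theta\rho H .
\]
The first relation gives the first claim. The second sum is the conditional mean of $\sum_D\sqrt{\ell_e}|\gamma_e|$, whose terms are independent and $\tO(1)$. As $\theta\rho H\ge\sqrt d$, the second claim follows.

Finally, $\omega\sqrt d\,M_{Ji}-\gamma_i$ is centered Gaussian with variance $O(V/H)$. The conditional mean of $|D^*|$ is thus $\tO(\sqrt d)\exp(-2\epsilon'H/V)$ for some $\epsilon'>0$. Since $H/V\ge\log(V/C_0)$, the third claim follows.

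Given the $\theta_i$, the variable $\log L$ has mean $(\frac12+o(1))\sum_iv_i\theta_i^2$ and variance $O(\sum_iv_i\theta_i^2)$. As $\ell_J\to\infty$, the first claim implies
\begin{equation}\label{cost}
\QQ\big(u\text{ typical},\ \log L>(1-\tau/2)\ell_J\big)=o(1).
\end{equation}

\subsection*{E. Identifying the constraint}
Let $\mathcal A$ be the event that $(A,Z,u)\in\Omega_2$, $J\in B$ and $\omega=\omega_J$. By (\ref{joint}), $\QQ(\mathcal A)\ge\delta\,\PP(\Omega_2)/2$. Given $(A,Z,u,J,\omega)$ in $\mathcal A$, a move occurs with probability at most
\[
\rho\theta\sqrt{\ell_e}\,\lambda_e/\tau=\tO(d^{-1/2})\rho_1\lambda_e .
\]
Apply Markov's inequality with (\ref{short}), (\ref{long}) and $\sqrt\delta\le\tau^4$. With conditional probability at least $1/2$, the set $D$ contains no wild move and
\begin{equation}\label{dep}
|D|=\tO(\sqrt d),\qquad\|b_D\|=\tO(d^{1/4})\,t,\qquad\sum_{e\in D\text{ short}}\sqrt{\ell_e}\,|\gamma_e|\le\tau\theta\rho H .
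\end{equation}
Assume this and (\ref{free}). By (\ref{rip}), the solution of (\ref{pivot}) satisfies
\begin{equation}\label{alpha}
\|\alpha-(\chi_eb_e)_{e\in D}\|=\tO(d^{-1/4})\|b_D\|=\tO(t).
\end{equation}
Also $\|M_{JD}\|=\tO(d^{-1/4})$ and $\|M_{JD^*}\|\|b_D\|=o(t)$. Each $e\in D\setminus D^*$ has $b_e\ge0$ and $\chi_e\gamma_e=|\gamma_e|\ge\tau$, and hence $\omega\chi_e\sqrt d\,M_{Je}\ge(1-\tau)|\gamma_e|$. Discarding the short moves, we obtain
\begin{align*}
\omega A_J^T(r(u')-r(u))&=\sum_{e\in D\setminus D^*}\omega\chi_eM_{Je}b_e+o(t)\\
&\ge(1-\tau)^2(1-3\tau)\,\frac{t\,\theta\rho H}{\sqrt d}-o(t)\\
&\ge\frac{1-6\tau}{\sqrt{1-\epsilon/4}}\,t\sqrt{\ell_J}-o(t).
\end{align*}
The last step uses $d\le(2-\epsilon/2)\rho H$. The constant factor exceeds one, and $s_J(u)\le t\sqrt{\ell_J}$. Hence $s_J(u')\le-t$ for large $n$.

We now show that only $\tO(1)$ zeros $l$ of $u'$ have $s_l(u')\le-t$. If $l\notin S\cup D$, this requires $|M_{lD}\alpha|\ge t$. By (\ref{rip}), any set $E$ of at most $\sqrt d$ such indices satisfies
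\[
|E|\,t^2\le\|M_{ED}\|^2\|\alpha\|^2=\tO(t^2),
\]
so there are $\tO(1)$ of them. If $l\in S\cap D$, then $A_l^Tr$ changes by $\alpha_l$, whereas removing $l$ alone changes it by $\chi_lb_l/M_{ll}$. That removal is not wild, so
\[
s_l(u')\ge-d^{-1/3}b_l-|\alpha_l-\chi_lb_l/M_{ll}| .
\]
By (\ref{rip}), (\ref{dep}) and (\ref{alpha}), the squares of the right-hand sides sum to $\tO(t^2)$. This case also contributes $\tO(1)$ indices.

Thus, for a deterministic $N_0=\tO(1)$, the index $J$ belongs to the list $\mathcal L(u')$ of the $N_0$ zeros of $u'$ with the smallest slack. Ties are broken by index, and the list is empty for patterns with more than $m$ nonzero entries. The list depends only on $(A,Z,u')$. Combining this with (\ref{density}) and (\ref{cost}), and using $v_j/q_j=V\exp(-\ell_j)$, we get
\begin{align*}
\frac\delta4\,\PP(\Omega_2)-o(1)&\le\QQ\big(J\in\mathcal L(u'),\ \log L\le(1-\tau/2)\ell_J\big)\\
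&\le\E\sum_{j\in\mathcal L(u)}\frac{v_j\ell_j}{Hq_j}\exp\big((1-\tau/2)\ell_j\big)\\
&\le N_0\max_j\ell_j\exp(-\tau\ell_j/2)=\tO(V^{-\tau/2}).
\end{align*}
The right-hand side tends to zero by (\ref{ass}). Hence $\PP(\Omega_2)\to0$. \hfill$\blacksquare$

\end{document}
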